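# On the necessity of finite Hausdorff α-entropy for Bayesian consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing and Ranneby (2008) showed that Kullback-Leibler support and finite Hausdorff α-entropy, α < 1, imply strong Hellinger consistency. We prove converses in infinite-dimensional exponential families. Our priors have independent coefficients with decreasing, summable sizes and a lower bound on their densities. This allows Cauchy and spike-and-slab coefficients, but not Gaussian ones. For nonnegative coefficients in the cosine basis, the posterior is consistent on the whole Kullback-Leibler support if and only if the α-entropy is finite for some α < 1. For signed coefficients the equivalence holds when both properties are required for every ordering of the basis. In both cases the criterion is an explicit series test. For the usual ordering and Cauchy scales $1/(j\log^3(j+1))$, we exhibit a density in the Kullback-Leibler support from which the posterior moves to the maximal Hellinger distance.

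**Keywords:** Hellinger consistency, Hausdorff α-entropy, exponential family, heavy-tailed prior, spike-and-slab prior.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

Let $\mathbb F$ be the set of probability densities on $[0,1]$ with respect to Lebesgue measure $\mu$. Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$ and $K(f,g)=\int f\log(f/g)$. The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0$. A prior $\Pi$ has the posterior

$$\Pi_n(A)=\frac{\int_A R_n(f)\,\Pi(df)}{\int_{\mathbb F}R_n(f)\,\Pi(df)},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$

Put $A_\varepsilon=\{f:H(f,f_0)\ge\varepsilon\}$. The Kullback-Leibler support of $\Pi$ consists of those $f_0$ for which $\Pi\{f:K(f_0,f)<\delta\}>0$ for all $\delta>0$. We call $\Pi$ *consistent* if $\Pi_n(A_\varepsilon)\to0$ almost surely, for every $\varepsilon>0$ and every $f_0$ in this support.

Kullback-Leibler support gives weak consistency (Schwartz, 1965). For Hellinger consistency, Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and Ramamoorthi (1999) added sieve conditions. Walker (2004) added summability of square roots of prior masses, and Walker, Lijoi and Prünster (2005) noted that any power $\alpha<1$ will do. Xing and Ranneby (2008a) unified these conditions through the Hausdorff α-entropy and applied it to exponential families with independent coefficients.

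Less is known about necessity. The counterexample in Barron et al. (1999), built from specially chosen step functions, shows that some extra condition is needed. Bariletto and Walker (2025) describe it as the only known example and argue that inconsistency is unlikely under priors of ordinary design. Bariletto and Walker (2026) show that the usual prior tail conditions are unnecessary in several normal mixture models. Xing and Ranneby (2008b) give abstract necessary and sufficient conditions for the stronger property of exponential consistency.

We show that finite α-entropy is the exact condition in a class of product priors on the family

$$f_\theta=\frac{e^{w_\theta}}{\int e^{w_\theta}},\qquad w_\theta=\sum_{j\ge1}\theta_j\phi_j,\qquad\theta\in\ell^1. \tag{1}$$

The class is defined in Section 2. For nonnegative coefficients the result holds in the single basis $\phi_j(x)=\cos\pi jx$. For signed coefficients it concerns all orderings of this basis, and we obtain a partial converse for the usual ordering.

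The proofs rest on the following identity. If $\theta^{(j)}$ is obtained by adding $t$ to the coordinate $\theta_j$, then

$$\frac{R_n(f_{\theta^{(j)}})}{R_n(f_\theta)}=\frac{\prod_{i\le n}e^{t\phi_j(X_i)}}{\big(\int f_\theta e^{t\phi_j}\big)^n}. \tag{2}$$

When (2) is averaged over very many $j$, the bulk of the sample has almost no effect. Observations close to $0$ increase it, since every cosine equals one there. A weak singularity of $f_0$ therefore rewards new terms until $f_\theta$ has a very high peak. When the series test fails, we arrange that densities close to $f_0$ with such a peak have exponentially small prior mass.

Section 2 states the results and Section 3 applies them. Section 4 discusses their limits, and the proofs are in the appendix.

## 2 Necessary and sufficient conditions

The Hausdorff α-entropy is $J(\delta,\mathbb F,\alpha)=\log\inf\sum_k\Pi(B_k)^\alpha$. The infimum runs over countable coverings of $\mathbb F$ by sets contained in Hellinger balls of radius $\delta$. We say that $\Pi$ has *finite α-entropy* if $J(\delta,\mathbb F,\alpha)<\infty$ for every $\delta>0$.

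**Theorem A.** (Xing and Ranneby, 2008a, Corollary 1) *A prior with finite α-entropy for some $0<\alpha<1$ is consistent.*

We call $(\phi_j)$ a *bounded basis* if it is uniformly bounded and $1,\sqrt2\phi_1,\sqrt2\phi_2,\dots$ is an orthonormal basis of $L^2(\mu)$. An *ordering of the cosine basis* is $\phi_j(x)=\cos(\pi\tau(j)x)$, where $\tau$ is a permutation of the positive integers. The *usual ordering* is $\tau(j)=j$.

**Definition.** *Let $\theta_1,\theta_2,\dots$ be independent under $\Pi$, let $0<\kappa<1$, and put*

$$m_j=E\min(|\theta_j|,|\theta_j|^\kappa).$$

*We call $\Pi$ a jump prior if*

(a) *the sequence $m_j$ is nonincreasing and summable;*

(b) *the support of each $\theta_j$ contains $[0,\infty)$;*

(c) *for some $A\ge1$, all $j$ and all intervals $I\subset[0,1]$,*

$$\Pi(\theta_j\in I)\ge\frac{m_j\,\mu(I)}{A\log^A(e+1/m_j)}.$$

By (a), $\theta\in\ell^1$ almost surely, and we also write $\Pi$ for the law of $f_\theta$. Condition (c) says that values of order one account for $m_j$, up to logarithmic factors.

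The true densities in our counterexamples are mixtures of truncated exponentials. With $\psi_M(x)=Me^{-Mx}/(1-e^{-M})$ and $\psi_0=1$, they have the form

$$f_0=\sum_k\rho_k\psi_{M_k},\qquad \rho_k>0,\quad M_k\ge0,\quad\sum_k\rho_k=1,\quad\sum_k\rho_k\log(1+M_k)<\infty. \tag{3}$$

**Lemma 1.** *For a jump prior and any ordering of the cosine basis, every density (3) is in the Kullback-Leibler support. If each $\theta_j$ has support $\mathbb R$, the Kullback-Leibler support is $\{f_0:\int f_0\log f_0<\infty\}$.*

The next two theorems are the main results.

**Theorem 1.** *For a jump prior the following are equivalent.*

(i) $\sum_j m_j^\alpha<\infty$ *for some $0<\alpha<1$.*

(ii) *For some $0<\alpha<1$, the prior has finite α-entropy in every bounded basis.*

(iii) *The prior is consistent in every bounded basis.*

(iv) *The prior is consistent in every ordering of the cosine basis.*

*If* (i) *fails, there are an ordering, a density (3) and deterministic integers $n_i\to\infty$ such that $\Pi_{n_i}(A_{1/20})\to1$ almost surely.*

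For nonnegative coefficients no reordering is needed.

**Theorem 2.** *Let $\Pi$ be a jump prior with $\theta_j\ge0$ for all $j$, and let $\phi_j(x)=\cos\pi jx$. The following are equivalent.*

(i) $\sum_j m_j^\alpha<\infty$ *for some $0<\alpha<1$.*

(ii) *The prior has finite α-entropy for some $0<\alpha<1$.*

(iii) *The prior is consistent.*

*If* (i) *fails, there are a density (3) and deterministic integers $n_i\to\infty$ such that $\Pi_{n_i}(A_{1/20})\to1$ almost surely.*

Thus Theorem A detects every consistent prior in the setting of Theorem 2. No weaker condition on the prior can replace its hypothesis there, even if one asks only for convergence in probability.

For signed coefficients in the usual ordering we need a stronger failure of (i). The conclusion is then stronger too, since $\sqrt2$ is the largest value of $H$.

**Theorem 3.** *Let $\phi_j(x)=\cos\pi jx$, and let $\Pi$ be a jump prior with $m_j\ge c/(j\log^B(j+1))$ for some $c,B>0$. Let $1<a<7/6$, and let $f_0$ be the density (3) with $M_k=e^k$ and $\rho_k\propto k^{-1-a}$, $k\ge1$. Then $\Pi_n(A_\varepsilon)\to1$ almost surely for every $\varepsilon<\sqrt2$.*

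All three converses use the following consequence of (2).

**Lemma 2.** *Consider a jump prior, an ordering $\tau$ and a density (3). Let $n$ run through an increasing sequence of integers. For each $n$ let $N$ be an integer, and put*

$$L=\log N,\qquad\rho=\sum\{\rho_k:\ M_k\ge\max_{j\le N}\tau(j)\}.$$

*Let $\lambda=\lambda_n\in(0,1]$ satisfy $\Pi(\theta_j\in I)\ge\lambda\mu(I)/N$ for all $j\le N$ and all intervals $I\subset[0,1]$. If*

$$\log n=o(L),\qquad L\le n,\qquad\frac{\rho\sqrt{nL}}{\log(n/\lambda)}\to\infty, \tag{4}$$

*then $\Pi_n\{\|f_\theta\|_\infty\le N^{1/2}\}\to0$ almost surely along the sequence.*

## 3 Illustrations

### 3.1 Cauchy coefficients

Heavy-tailed series priors have been advocated by Agapiou and Castillo (2024). Let $\theta_j=\sigma_j\xi_j$ with independent standard Cauchy variables $\xi_j$. Assume that $\sigma_j>0$ is nonincreasing and $\sum\sigma_j\log(e+1/\sigma_j)<\infty$.

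Here $m_j\asymp\sigma_j\log(e+1/\sigma_j)$, and the density of $\theta_j$ on $[0,1]$ is at least a constant times $\sigma_j$. So this is a jump prior. By Theorem 1 and Lemma 1, the posterior is consistent at every $f_0$ with $\int f_0\log f_0<\infty$, in every ordering, if and only if

$$\sum_j\sigma_j^\alpha<\infty\quad\text{for some }\alpha<1.$$

The scales $j^{-1-s}$ pass this test for every $s>0$. Scales equal to $j^{-1-1/\log\log j}$ for large $j$ fail it.

For $\sigma_j=1/(j\log^3(j+1))$, Theorem 3 applies in the usual ordering. These scales satisfy the condition $\sum\sigma_j<\infty$ that Xing and Ranneby (2008a, Section 3.3) impose on Gaussian coefficients.

### 3.2 Spike-and-slab coefficients

Let $p_j\in(0,1]$ be nonincreasing and summable. Let $\theta_j$ be standard half-normal with probability $p_j$ and zero otherwise. This is a jump prior with $m_j\asymp p_j$. By Theorem 2, it is consistent in the usual cosine basis if and only if $\sum p_j^\alpha<\infty$ for some $\alpha<1$.

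The prior is a countable mixture of finite-dimensional exponential families. Dimensions $r$ and above have total mass at most $(\sum p_j)^r/r!$. Hence even a superexponential penalty on dimension does not ensure consistency here.

### 3.3 Contaminated Gaussian coefficients

The implications (i) ⇒ (ii) ⇒ (iii) of Theorem 1 need only independence. So the Gaussian prior $\theta_j\sim N(0,j^{-4})$ is consistent. Now take

$$\theta_j\sim(1-p_j)N(0,j^{-4})+p_jN(0,1),\qquad p_j=\frac{\eta}{j\log^2(j+1)}.$$

For small $\eta>0$ this prior is arbitrarily close to the Gaussian one in total variation. It is a jump prior with $m_j\asymp p_j$, and Theorem 3 shows that it is inconsistent.

## 4 Discussion

We have not decided whether Theorem 2 holds for signed coefficients. In the usual ordering, our results leave open the sequences $m_j$ that satisfy neither the series test nor the hypothesis of Theorem 3. The difficulty is that signed terms with additively related frequencies can cancel outside a small set. We do not claim that the bound $7/6$ is optimal.

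The densities at which consistency fails are decreasing and smooth on $(0,1]$, but unbounded at $0$. Our converses concern the whole Kullback-Leibler support and make no claim about bounded densities alone. In every example the posterior remains weakly consistent by Schwartz's theorem.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$. We extend cosine series evenly to the circle $\mathbb R/2\mathbb Z$, whose normalized measure is also written $\mu$. Two published results are used.

**Theorem B.** (Barron et al., 1999, Lemma 5) *If $f_0$ is in the Kullback-Leibler support and $\Pi(B_n)\le Ce^{-cn}$, then $\Pi_n(B_n)\to0$ almost surely.*

We call such sets $B_n$ *negligible*.

**Theorem C.** (Nazarov, 1993) *There is an absolute constant $C_0\ge1$ with the following property. If $P(x)=\sum_{l=1}^ra_le^{i\pi k_lx}$ with distinct integers $k_l$, and $\mu(E)>0$, then*

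$$\sum_l|a_l|\le(C_0/\mu(E))^{r-1}\sup_E|P|.$$

For every bounded basis,

$$\|\log f_\theta-\log f_{\theta'}\|_\infty\le2\sup_j\|\phi_j\|_\infty\,\|\theta-\theta'\|_1. \tag{5}$$

Since $\sum m_j<\infty$, dominated convergence gives $\sum_jE\min(R|\theta_j|,1)=o(R)$ as $R\to\infty$. Independence, the bound $e^x\le1+2x$ on $[0,1]$ and Markov's inequality yield

$$\Pi\Big\{\sum_j\min(|\theta_j|,1/R)>\delta\Big\}\le C_\delta e^{-\delta R/2}. \tag{6}$$

Also $E\exp(\kappa\sum\log^+|\theta_j|)\le\prod(1+m_j)<\infty$. Therefore

$$\mathcal G_n=\Big\{\sum_j\min(|\theta_j|,1/n)\le1,\quad\sum_j\log^+|\theta_j|\le n\Big\}$$

has a negligible complement. Put $S(\theta)=\{j:|\theta_j|>1/n\}$. On $\mathcal G_n$ we have $|S(\theta)|\le n$ and $\sum_{j\notin S(\theta)}|\theta_j|\le1$.

**Proof of Lemma 1.** Let $g_p$ be the $p$th partial sum in (3). The function $w=\log g_p$ is smooth, convex and nonincreasing. Integration by parts gives

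$$(\pi k)^2\int_0^1w\cos\pi kx\,dx=w'(1)\big((-1)^k-1\big)+\int_0^1w''(x)(1-\cos\pi kx)\,dx.$$

Its cosine coefficients are thus nonnegative and $O(k^{-2})$. So $g_p/\int g_p=f_{\theta^*}$ for a nonnegative $\theta^*\in\ell^1$. By (a), (b) and independence, every $\ell^1$-ball around $\theta^*$ has positive prior mass.

Convexity and $\psi_M\le1+M$ give $\int f_0\log f_0<\infty$. Hence $K(f_0,f_{\theta^*})\le\int f_0\log(f_0/g_p)\to0$ by dominated convergence. Together with (5), this proves the first assertion.

If all supports equal $\mathbb R$, every $\ell^1$-ball has positive mass. Suppose that $\int f_0\log f_0<\infty$. The divergence $K(f_0,e^w/\int e^w)$ is arbitrarily small when $w$ is $\log f_0$ truncated at sufficiently large positive and negative levels. It stays small when $w$ is replaced by a Fejér mean of high order, since these means converge boundedly almost everywhere. So $f_0$ is in the support. The converse holds because each $f_\theta$ is bounded. □

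**Proof of Lemma 2.** Put $t=\frac14\sqrt{L/n}$ and $u_j=e^{t\phi_j}/\int e^{t\phi_j}$. The denominator lies in $[1,e^{t^2/2}]$. Expanding the exponential gives

$$u_j(x)-1=\sum_{p\ge1}\beta_p\cos(\pi p\tau(j)x),\qquad\beta_p\ge0,\quad\sum_p\beta_p\le e^t-1\le\sqrt2\,t<1,$$

where the $\beta_p$ do not depend on $j$. By the inequalities of Minkowski and Bessel,

$$\sum_j\Big(\int h(u_j-1)\Big)^2\le\|h\|_2^2\qquad\text{for all }h\in L^2. \tag{7}$$

Recall throughout that $n=N^{o(1)}$.

*Step 1: observations near zero.* Generate each $X_i$ by first choosing a component of (3). Call $X_i$ *inner* if that component has $M_k>N^{1/2}$. The probability $\omega$ of this event satisfies $\rho\le\omega\le C/L$. By (4), $Cn/L\ge n\rho\ge\rho\sqrt{nL}\gg\log n$. Chernoff's bound shows that, with probability $1-O(n^{-3})$, there are at most $Cn/L$ inner observations.

Let $s_j$ be the sum of $\phi_j(X_i)$ over the inner observations. Direct integration gives

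$$\int_0^1\psi_M\cos\pi kx\,dx\ge\frac{M^2}{M^2+\pi^2k^2}.$$

Thus $Es_j\ge n\rho/11$ for $j\le N$, while $\operatorname{Var}s_j\le n\omega$. Bernstein's inequality yields

$$\Pr(s_j<n\rho/22)\le e^{-cn\rho^2/\omega}\le e^{-cn\rho^2L}=O(n^{-3}).$$

By Markov's inequality, with probability $1-O(n^{-3})$ at least $N/2$ indices $j\le N$ have $s_j\ge n\rho/22$. For these indices,

$$\prod_{X_i\text{ inner}}u_j(X_i)\ge\exp(ts_j-Cnt^2/L)\ge c\exp(\rho\sqrt{nL}/88). \tag{8}$$

*Step 2: the other observations.* Condition on which observations are inner and on their values, and assume that the events of Step 1 occur. The others are i.i.d. with a density $g\le2N^{1/2}$, so $\|g\|_2^2\le2N^{1/2}$. Let $Y_j$ be the product of $u_j(X_i)$ over them.

By (7), at most $2n^8N^{1/2}$ indices have $|\int gu_j-1|>n^{-4}$. Removing these from the indices found in Step 1 leaves a set $\mathcal J$ with $|\mathcal J|\ge N/3$. For $j\in\mathcal J$,

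$$EY_j=1+O(n^{-3}),\qquad EY_j^2\le(1+2n^{-4}+2t^2)^n\le2N^{1/8}.$$

Fix $j\in\mathcal J$ and apply (7) with $h=gu_j$. All but $Cn^8N^{1/2}$ indices $k$ satisfy $|\int gu_ju_k-1|\le2n^{-4}$, and for these $EY_jY_k=1+O(n^{-3})$. For the remaining $k\in\mathcal J$, the Cauchy-Schwarz inequality gives $EY_jY_k\le2N^{1/8}$. The average of the $Y_j$ over $\mathcal J$ therefore has variance at most

$$O(n^{-3})+N^{-3/8+o(1)}=O(n^{-3}).$$

Consequently, with probability $1-O(n^{-3})$,

$$\sum_{j\in\mathcal J}Y_j\ge N/6,\qquad\sum_{j\in\mathcal J}Y_j^2\le n^3N^{9/8}. \tag{9}$$

By the Borel-Cantelli lemma, (8) and (9) hold almost surely for all large $n$.

*Step 3: adding one term.* Let $B=\mathcal G_n\cap\{\|f_\theta\|_\infty\le N^{1/2}\}$ and fix $\theta\in B$. By (7), at most $n+n^2N^{1/2}$ indices either belong to $S(\theta)$ or satisfy $\int f_\theta u_j>1+1/n$. By Cauchy-Schwarz, they contribute at most $N^{13/16+o(1)}$ to the first sum in (9). Hence (2) and (8) give, uniformly on $B$,

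$$\sum_{j\le N,\ j\notin S(\theta)}R_n(f_{\theta^{(j)}})\ge cNe^{\rho\sqrt{nL}/88}R_n(f_\theta). \tag{10}$$

Define $B_j=\{\theta':\theta'_j\in[t,t+1/n],\ |S(\theta')|\le n+1\}$. Draw $\theta$ from $\Pi$ and resample its $j$th coordinate independently. The result $\theta'$ again has law $\Pi$.

Suppose that $\theta\in B$, $j\notin S(\theta)$ and $\theta'_j\in[t,t+1/n]$. Then $\theta'\in B_j$ and $\|\theta'-\theta^{(j)}\|_1\le2/n$. It follows from (5) that

$$\int_{B_j}R_n\,d\Pi\ge\frac{\lambda e^{-4}}{Nn}\int_B\mathbf 1\{j\notin S(\theta)\}\,R_n(f_{\theta^{(j)}})\,\Pi(d\theta).$$

Since $t>1/n$, no point belongs to more than $n+1$ of the sets $B_j$. Summing over $j\le N$ and using (10), we obtain

$$\Pi_n(B)\le Cn^2\lambda^{-1}e^{-\rho\sqrt{nL}/88}\to0.$$

Theorem B takes care of $\mathcal G_n^c$. □

The next lemma selects the values of $N$ at which Lemma 2 will be used.

**Lemma 3.** *Let $m_j>0$ be nonincreasing and summable, with $\sum m_j^\alpha=\infty$ for all $\alpha<1$. There are integers $N\to\infty$ and numbers $b=b(N)$ such that, with $L=\log N$,*

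$$\log L\le b=o(L),\qquad Nm_N\ge e^{-2b},\qquad\sum_{j>N^{1/10}}m_j\le L^{1/10}e^{-b/10}.$$

*Proof.* Put $T(x)=\sum_{j>x}m_j$ and $c_r=-\log T(\exp10^r)$, which is positive for large $r$. Suppose that $\liminf c_r/10^r>0$. Then $T(x)=O(x^{-s})$ for some $s>0$. Since $jm_{2j}\le T(j)$, this gives $m_j=O(j^{-1-s})$, contrary to the hypothesis.

Hence $c_r/10^r\to0$ along the sequence of its record minima, and at these $c_{r-1}\ge c_r/10$. Take such an $r$. Since $\sum_{j>\exp10^r}1/(j\log^2j)<1$, some $N>\exp10^r$ has $m_N\ge e^{-c_r}/(NL^2)$. Moreover $T(N^{1/10})\le e^{-c_{r-1}}\le e^{-c_r/10}$. The choice $b=c_r+\log L$ has the stated properties. □

We also need to pass from Hellinger bounds to bounds on coefficients. Since $|\sqrt f-1|\ge1/2$ wherever $|\log f|>\log4$,

$$H(f,1)\le1/16\quad\Longrightarrow\quad\mu\{|\log f|>\log4\}\le1/64. \tag{11}$$

A set of positive integers is a *Sidon set* if the sums $k+k'$ of its elements, $k\le k'$, are all distinct. Put $G(d)=\lceil70d(2C_0)^{2d}\rceil$.

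**Lemma 4.**

(i) *In the cosine basis, if all $\theta_j\ge0$ and $H(f_\theta,1)\le1/16$, then $\sum\theta_j^2\le4e^3$.*

(ii) *Let $U=\sum_{k=0}^da_k\cos\pi kx$ with $d\ge1$. Let $V=\sum_{k\in\Lambda}a_k\cos\pi kx$ be absolutely convergent, where $\Lambda\subset[G(d),\infty)$ is a Sidon set. If $|U+V|\le3$ outside a set of measure at most $1/64$, then $\|V\|_2\le14$ and $\sum_{k\le d}|a_k|\le G(d)$.*

*Proof.* (i) Write $w=w_\theta$ and $z=\log\int e^w\ge0$. Products of cosines have nonnegative integrals, so all moments of $w$ are nonnegative. Hence $\int e^{-w}\le e^z$.

Let $E=\{f_\theta<1/4\}$ and $p=\mu(E)\le1/64$. Jensen's inequality on $E$ gives $-\int_Ew\le pz+1/e$. Therefore

$$0=\int w\ge(1-p)(z-\log4)-pz-1/e,$$

so $z\le3$. Finally, $\frac14\sum\theta_j^2=\frac12\int w^2\le\int\cosh w\le e^z$.

(ii) We use the classical fourth-moment bound for Sidon sets (see Rudin, 1960). If $v$ is the real part of $P=\sum_{k\in\Lambda}c_ke^{i\pi kx}$, then

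$$\|v\|_4^4\le\|P\|_4^4\le2\|P\|_2^4=8\|v\|_2^4.$$

By Cauchy-Schwarz, if $|v|\le y$ outside a set of measure $1/32$, then $\|v\|_2^2\le y^2+\frac12\|v\|_2^2$. In other words, $\|v\|_2^2\le2y^2$.

Let $s=\|V\|_2$. By Chebyshev's inequality, $|U|\le3+2s$ on a set of measure at least $1/2$. Theorem C gives

$$\sum_{k\le d}|a_k|\le(2C_0)^{2d}(3+2s). \tag{12}$$

For $0\le h\le2/G(d)$ it follows that $|U(x+h)-U(x)|\le(3+2s)/10$. So $|V(x+h)-V(x)|\le7+s/5$ outside a set of measure $1/32$, and

$$\sum_{k\in\Lambda}a_k^2(1-\cos\pi kh)=\|V(\cdot+h)-V\|_2^2\le2(7+s/5)^2.$$

For $k\ge G(d)$, the average of $\cos\pi kh$ over these $h$ is at most $1/2$. Thus $s^2\le2(7+s/5)^2$, which gives $s\le14$. Now (12) gives the second bound. □

**Proof of Theorems 1 and 2.** In both theorems (ii) ⇒ (iii) is Theorem A, and in Theorem 1 the implication (iii) ⇒ (iv) is trivial. It remains to prove (i) ⇒ (ii) and the final assertions.

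*Step 1:* (i) *implies* (ii). Choose $1/(1+\kappa)<\alpha_0<\alpha<1$ with $\sum m_j^{\alpha_0}<\infty$. Fix $\delta>0$. Put $Q_0=\emptyset$ and

$$Q_R=\Big\{\theta:\sum_j\min(|\theta_j|,1/R)\le\delta\Big\},\qquad R=1,2,\dots.$$

These sets increase to $\ell^1$. Let $Z_j$ be $R\theta_j$ rounded towards zero, and divide $Q_R\setminus Q_{R-1}$ into cells according to the value of $Z=(Z_j)$. There are countably many cells, since $Z$ is finitely supported. On each cell $\|\theta-Z/R\|_1\le\delta$. By (5), their Hellinger radii tend to zero uniformly with $\delta$.

We have $E|Z_j|^\kappa\le Rm_j$. Since $\kappa\alpha_0/(1-\alpha_0)>1$, Hölder's inequality gives

$$\sum_{k\ne0}\Pi(Z_j=k)^{\alpha_0}\le C(Rm_j)^{\alpha_0}.$$

By independence, the $\alpha_0$th powers of the cell masses at level $R$ sum to at most $\prod_j(1+C(Rm_j)^{\alpha_0})\le e^{CR^{\alpha_0}}$. By (6), the sum of the $\alpha$th powers over all levels is at most

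$$\sum_{R\ge1}\Pi(Q_{R-1}^c)^{\alpha-\alpha_0}e^{CR^{\alpha_0}}<\infty.$$

*Step 2: the true density.* From now on suppose that (i) fails. Choose pairs $(N_i,b_i)$ successively from Lemma 3, and put

$$L_i=\log N_i,\qquad n_i=\lceil i^6L_ib_i^2\rceil,\qquad\rho_i=\frac1{i^2L_i},\qquad M_i=N_i^4.$$

We take each $N_i$ so large that $L_i\ge\max(i^7b_i,10^5)$ and $L_i>n_{i-1}$, where $n_0=0$. Step 3 adds one more lower bound on $N_i$. Let

$$f_0=1-\sum_i\rho_i+\sum_i\rho_i\psi_{M_i}.$$

This density has the form (3), and $H(f_0,1)^2\le2\sum\rho_i\le10^{-4}$. So $H(f,1)\le1/16$ whenever $f\notin A_{1/20}$.

*Step 3: the ordering.* For Theorem 2 take $\tau(j)=j$. For Theorem 1 we construct $\tau$ together with the $N_i$. After stage $i$, it maps a finite set $D_i$ bijectively onto $\{1,\dots,d_i\}$. Start with $D_0=\{1\}$, $d_0=1$ and an empty Sidon set $\Lambda$.

At stage $i$ require $N_i^{1/10}\ge\max(G(d_{i-1}),\max D_{i-1})$. Go through the indices $j\le N_i$ outside $D_{i-1}$ in increasing order. Let $\tau(j)$ be the least unused integer $\ge G(d_{i-1})$ whose addition keeps $\Lambda$ a Sidon set, and add it to $\Lambda$. At that moment $|\Lambda|<j$. Only the values $k+k'-k''$ and $(k+k')/2$ with $k,k',k''\in\Lambda$ are excluded, so

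$$\tau(j)\le N_i^{1/10}+2j^3\qquad(j\le N_i). \tag{13}$$

This bound also holds for $j\in D_{i-1}$.

Let $d_i$ be the largest frequency used so far. Assign the unused frequencies below $d_i$ to unused indices so large that their $m_j$ sum to at most $e^{-n_i}$. Call these indices the *fillers* of stage $i$. This completes the stage, and the resulting $\tau$ is a permutation.

*Step 4: the posterior has high peaks.* We drop the subscript $i$ from $n,N,L,b$. In both orderings $\max_{j\le N}\tau(j)\le M_i$. So in Lemma 2 we have $\rho\ge\rho_i$ and $\rho\sqrt{nL}\ge ib$. By (a), (c) and Lemma 3, we may take $\lambda=e^{-Cb}$. Also $L\le n\le L^3+1$, so $\log(n/\lambda)\le Cb$. Thus (4) holds, and

$$\Pi_n\{\|f_\theta\|_\infty\le N^{1/2}\}\to0\quad\text{almost surely.} \tag{14}$$

*Step 5: coefficients of densities near $f_0$.* We claim that, outside a negligible set, $f_\theta\notin A_{1/20}$ implies

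$$\sum_{j>N^{1/10}}\theta_j^2\le C,\qquad\sum_{j\le N^{1/10}}\tau(j)|\theta_j|\le CN^{2/5}. \tag{15}$$

For Theorem 2 this follows from Lemma 4(i).

For Theorem 1, consider the fillers of stages $i,i+1,\dots$. By Markov's inequality applied to $\sum\min(|\theta_j|,1)$, their absolute values sum to at most one, except with probability $2e^{-n}$. Outside this event, $\log f_\theta$ differs from $U+V$ by at most one. Here $U$ contains the constant and the indices in $D_{i-1}$, and $V$ contains the remaining non-fillers.

By (11), Lemma 4(ii) applies with $d=d_{i-1}$. It gives the first bound in (15), and also $\sum_{j\le N^{1/10}}|\theta_j|\le CN^{1/10}$. The second bound then follows from (13).

*Step 6: densities near $f_0$ have low peaks.* Let $\Xi=\sum_{j>N^{1/10}}\min(L|\theta_j|,1)$. By Lemma 3, $E\Xi\le L^{11/10}e^{-b/10}$. We use Chernoff's bound $\Pi(\Xi\ge y)\le(eE\Xi/y)^y$ with $y=L^2/i$. Since $L\ge i^7b$, for large $i$ it gives

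$$\Pi(\Xi\ge L^2/i)\le\exp\Big(-\frac{bL^2}{10i}\Big)\le2e^{-n/10}.$$

Suppose that $\Xi<L^2/i$ and that (15) holds. Separating the terms with $|\theta_j|\le1/L$ from the others, we find

$$\sum_{j>N^{1/10}}|\theta_j|\le\Xi/L+C\sqrt\Xi=o(L).$$

The rest of $w_\theta$ has Lipschitz constant at most $CN^{2/5}$. It therefore stays within one of its maximum on an interval of length $cN^{-2/5}$. Hence

$$\log\|f_\theta\|_\infty\le\tfrac25L+o(L)<\tfrac12L.$$

By (14), Lemma 1 and Theorem B, $\Pi_{n_i}(A_{1/20}^c)\to0$ almost surely. □

**Proof of Theorem 3.** Choose $3/4<\beta<1/(2a-1)$ and $N=\lceil\exp n^\beta\rceil$. In Lemma 2 we have $\rho\ge cL^{-a}$, and we may take $\lambda=L^{-C}$. Then $\rho\sqrt{nL}$ grows like a positive power of $n$, so (4) holds. By Lemma 2 and Theorem B, it suffices to show that, outside a negligible set,

$$H(f_\theta,f_0)<\varepsilon\quad\Longrightarrow\quad\log\|f_\theta\|_\infty\le Cn^{3/4}. \tag{16}$$

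There is a constant $\Gamma=\Gamma(f_0,\varepsilon)$ such that $H(f,f_0)<\varepsilon$ implies

$$\mu\{|\log f|\le\Gamma\}\ge1/\Gamma. \tag{17}$$

Indeed, if (17) fails, then $E=\{\log f\ge-\Gamma\}$ has measure at most $1/\Gamma+e^{-\Gamma}$. It follows that $\int\sqrt{ff_0}\le e^{-\Gamma/2}+(\int_Ef_0)^{1/2}$, which is below $1-\varepsilon^2/2$ for large $\Gamma$.

*Step 1: the size of the coefficients.* Let $\theta\in\mathcal G_n$ be such that $f_\theta$ satisfies (17). At most $\sqrt n$ coefficients exceed $e^{\sqrt n}$ in absolute value, and the absolute values of the others sum to at most $ne^{\sqrt n}+1$. Apply Theorem C to the large terms together with the constant term of $\log f_\theta$, on the set in (17). This gives $\|\theta\|_1\le W$, where $W=e^{C\sqrt n}$.

*Step 2: removing related frequencies.* Put $Q=\exp n^{3/4}$. Let $q$ be an even integer, to be chosen in terms of $\Gamma$ only. For a finite set $T$ of integers exceeding $Q$, write

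$$U_T=\sum_{j\le Q\text{ or }j\in T}\theta_j\phi_j.$$

Call $k\in\mathbb Z$ *resonant* for $T$ if $\|U_T\|_\infty\le W$ and

$$\sum_{p\in\mathbb Z}\Big|\int_{\{\lfloor U_T\rfloor=p\}}\cos\pi kx\,d\mu\Big|>n^{-q}.$$

At most $2W+2$ of these level sets are nonempty. By Cauchy-Schwarz and Parseval's identity, at most $(2W+2)n^{2q}$ integers are resonant for $T$.

A *link* for $T$ is a nonempty set $E\subset(S(\theta)\cap(Q,\infty))\setminus T$, with $|E|\le q$, such that $\sum_{j\in E}l_jj$ is resonant for $T$ for some integers $1\le|l_j|\le q$.

We have $\Pi(j\in S(\theta))\le nm_j$, and (a) gives $m_j\le C/j$. The resonant integer, the multipliers and all but one element of a link determine its last element. So, given the coefficients of $U_T$, the expected number of links for $T$ is at most

$$\sum_{r=1}^q(2q)^r(Cn)^{r-1}(2W+2)n^{2q}\,\frac{Cn}{Q}\le Q^{-1/2}$$

for large $n$.

Consider chains $E_1,\dots,E_D$ in which each set is a link for the union of its predecessors. Whether given sets form a chain depends only on the coefficients with indices in these sets or at most $Q$. Successive conditioning therefore bounds the expected number of chains by $Q^{-D/2}$. For $D=\lceil n^{1/4}\rceil$ this is at most $e^{-n/2}$.

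Outside this negligible event, start from the empty set and add links for as long as possible. We arrive at a set $T$ with $|T|\le qD$ that has no link.

*Step 3: the remaining terms.* Let $\theta$ be as in Step 1 and outside the exceptional event of Step 2. Write $V=\sum\theta_j\phi_j$ and $s^2=\sum\theta_j^2$, with both sums over $j\in S(\theta)\setminus T$, $j>Q$. We prove that $s\le C$ by a variant of Esseen's Fourier bound for concentration functions.

Assume $s>0$. Put $a_j=\theta_j/s$, $v=V/s$ and $v^*=\sum a_j\cos\pi\omega_j$, where the $\omega_j$ are independent and uniform on $[0,1]$. Note that $\sum|a_j|\le\sqrt n$.

For $r\le q$, expand $v^r$ into cosines with frequencies $\sum l_jj$. The terms in which all $l_j$ vanish sum to $E(v^*)^r$. All other terms have nonresonant frequencies, because $T$ has no link. So for every complex function $h$ of $\lfloor U_T\rfloor$ with $|h|\le1$,

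$$\Big|\int hv^r-E(v^*)^r\int h\Big|\le n^{r/2-q}\le n^{-q/2}.$$

Comparison with Gaussian moments gives $E(v^*)^q\le(q-1)!!$. By Taylor's formula, for $|u|\le u_0$,

$$\Big|\int he^{iuv}\Big|\le|Ee^{iuv^*}|+\Delta,\qquad\Delta=e^{u_0}n^{-q/2}+\frac{2(u_0^2/2)^{q/2}}{(q/2)!}.$$

The Bessel function $Ee^{iu\cos\pi\omega_1}$ equals $1-u^2/4+O(u^4)$ near zero, has modulus below one elsewhere, and is $O(|u|^{-1/2})$ at infinity. Its modulus is thus at most $(1+u^2)^{-c}$ for an absolute $c>0$. Consequently

$$|Ee^{iuv^*}|\le\prod_j(1+u^2a_j^2)^{-c}\le(1+u^2)^{-c}.$$

Suppose that $s\ge u_0(\Gamma+2)$, and let $y=v+(\lfloor U_T\rfloor-\log\int e^{w_\theta})/s$. By (17), $|u_0y|\le1$ on a set of measure at least $1/\Gamma$. Hence

$$\frac1{2\Gamma}\le\int\Big(\frac{\sin(u_0y/2)}{u_0y/2}\Big)^2d\mu=\frac1{u_0}\int_{-u_0}^{u_0}\Big(1-\frac{|u|}{u_0}\Big)\int e^{iuy}\,d\mu\,du\le\frac2{u_0}\int_0^{u_0}\frac{du}{(1+u^2)^c}+\Delta.$$

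Choose first $u_0$ and then $q$ large in terms of $\Gamma$. The last inequality is then false for large $n$. So $s\le u_0(\Gamma+2)$, and $\|V\|_\infty\le C\sqrt n$.

*Step 4: the height of the peak.* We use the standard pigeonhole bound for Bohr sets. Put $\eta=1/(2\pi W)$. Map $x\in\mathbb R/2\mathbb Z$ to $(x/2,(jx/2)_{j\in T})$ modulo one. By averaging, some translate of a box with sides $\eta/Q,\eta,\dots,\eta$ has a preimage of measure at least $\eta^{|T|+1}/Q$.

A shift by the difference of two points in this preimage changes each cosine in $U_T$ by at most $1/W$. It therefore changes $U_T$ by at most one. So $U_T\ge\max U_T-1$ on a set of measure at least $\eta^{|T|+1}/Q$. Since $\|w_\theta-U_T\|_\infty\le C\sqrt n$,

$$\log\|f_\theta\|_\infty\le C\sqrt n+\log Q+(qD+1)\log(2\pi W)\le Cn^{3/4}.$$

This proves (16) and the theorem. □
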